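\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\dy}{d_{\mathsf{Y}}}
\newcommand{\du}{d_{\mathsf{U}}}
\newcommand{\Csys}{C_{\mathsf{sys}}}
\newcommand{\Tpe}{T_{\mathsf{pe}}}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
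\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Finite-Sample Bound for ARX Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the finite-sample guarantee for least
squares identification of ARX models in the tutorial of \citet{tutorial}, and of
the lower-tail bound for causal processes on which it rests. The key step is one
Gaussian integral, which relates the smallest eigenvalue of the empirical
covariance to a determinant. No covering, Hanson--Wright, decoupling, small-ball
or relative entropy inequality is used. We recover the stated constants whenever
the sub-Gaussian parameter satisfies $K\le31$. For larger $K$ the burn-in
acquires a logarithmic factor. Some such factor is unavoidable: we show that the
original statements are false for sufficiently large $K$.
\end{abstract}

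\section*{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
a matrix, $\succeq$ for the semidefinite order, and $v^*$ for the conjugate
transpose. Also $a\vee b=\max(a,b)$, $[T]=\{1,\dots,T\}$, and $X_{1:T}$ is the
vector obtained by stacking $X_1,\dots,X_T$.

A random vector $V$ is \emph{isotropic} if $\E VV^\T=I$, and
\emph{$K^2$-sub-Gaussian} if $\E e^{\langle h,V\rangle}\le e^{K^2\|h\|^2/2}$ for
all $h$. Together these properties force $\E V=0$ and $K\ge1$, and they are
preserved by stacking independent vectors. Throughout,
\[
 \omega\triangleq 1\vee\tfrac19\log(8K^2),\qquad \kappa\triangleq36\,\omega K^2 .
\]
Note that $\omega=1$ for $K\le31$, and that $\omega\le K$ always.

\section{Introduction}

A single trajectory of a linear system suffices to learn its dynamics, even when
the system is only marginally stable. Finite-sample versions of this statement
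are by now standard, and the tutorial of \citet{tutorial} gives an accessible
route to them. That route still passes through the Hanson--Wright inequality, a
decoupling inequality for quadratic forms and three covering arguments. Most of
this effort goes into persistence of excitation.

The purpose of this note is to show that none of these tools is needed. The
method of mixtures, which is the usual way to handle the noise, can be made to
prove persistence of excitation as well. Every probabilistic estimate that we use
is proved below, starting from the inequalities of Markov, Jensen and
Cauchy--Schwarz.

\subsection{Problem Formulation}

Consider the regression model
\begin{equation}\label{eq:model}
 Y_t=\theta^\star X_t+\Sigma_W^{1/2}W_t,\qquad t\in[T],
\end{equation}
with outputs $Y_t\in\R^{\dy}$, covariates $X_t\in\R^d$ and sub-Gaussian noise
$W_t$. In an ARX model, $X_t$ consists of past outputs and inputs. We seek a
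high-probability bound on $\|\widehat\theta-\theta^\star\|$ for the least squares
estimator
\begin{equation}\label{eq:ols}
 \widehat\theta\triangleq\Big(\sum_{t=1}^TY_tX_t^\T\Big)S^\dagger,
 \qquad S\triangleq\sum_{t=1}^TX_tX_t^\T .
\end{equation}

\subsection{Least Squares and the Plan of the Proof}

Fix a deterministic matrix $\Lambda\succ0$ and put
\begin{equation}\label{eq:ND}
 N\triangleq\Big(\sum_{t=1}^TW_tX_t^\T\Big)(\Lambda+S)^{-1/2},
 \qquad D\triangleq\det(I+\Lambda^{-1}S).
\end{equation}
If $S\succeq\Lambda$, then
$\widehat\theta-\theta^\star=\Sigma_W^{1/2}N(\Lambda+S)^{1/2}S^{-1}$ and
$S^{-1}(\Lambda+S)S^{-1}\preceq2S^{-1}\preceq2\Lambda^{-1}$. Hence
\begin{equation}\label{eq:error}
 \|\widehat\theta-\theta^\star\|^2\le\frac{2\|\Sigma_W\|}{\lmin(\Lambda)}\,\|N\|^2
 \qquad\text{on the event }\{S\succeq\Lambda\}.
\end{equation}
We must therefore show that this event is likely and that $N$ is small. When the
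data split into $n$ blocks, each receiving enough fresh noise, we prove
\[
 \E\big[\one\{S\not\succeq\Lambda\}\,D^{-1}\big]\le e^{-n/(4\kappa)}
 \qquad\text{and}\qquad
 \E\big[e^{\|N\|^2/(8K^2)}\,D^{-1/2}\big]\le4^{\dy}.
\]
Both inequalities come from taking an exponential bound for a fixed direction and
averaging it over a Gaussian direction. In both, the price of uniformity is the
same determinant $D$, for which a crude estimate suffices.

\subsection{Overview}

Section~\ref{sec:prelim} contains two lemmas on sub-Gaussian vectors.
Sections~\ref{sec:lower} and~\ref{sec:selfnorm} prove the two inequalities above,
and Section~\ref{sec:arx} applies them to ARX models. The substitution of
constants is carried out in Appendices~\ref{app:lower} and~\ref{app:arx}.

Our Theorems~\ref{thm:lower}, \ref{thm:arx} and~\ref{thm:pe} carry the same
numbers as their counterparts in the tutorial, whose statements are the ones
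obtained by setting $\omega=1$. We thus prove them with their original constants
for $K\le31$; Gaussian noise has $K=1$. They cannot be proved in that form for
all $K$, because they are false for large $K$ (Appendix~\ref{app:counter}). In
the ARX bound, our correction $\omega$ has the smallest possible order, $\log K$.
We do not determine the largest $K$ for which the original constants are valid.

\section{Preliminaries: Two Exponential Inequalities}\label{sec:prelim}

In this section $Z=a+BV$, where $a$ and $B$ are deterministic and $V$ is
isotropic and $K^2$-sub-Gaussian. Later, $a$ will be the contribution of the past
and $BV$ that of the fresh noise.

\begin{lemma}\label{lem:upper}
If $b>0$ and $b\ge\|\E ZZ^\T\|$, then
$\E\exp\big(3\|Z\|^2/(8K^2b)\big)\le2^{\E\|Z\|^2/b}$.
\end{lemma}

\begin{proof}
Let $Q=\E ZZ^\T=aa^\T+BB^\T$ have eigenvalues $q_i$. Since $\cosh x\le e^{x^2/2}$
and $K\ge1$, every vector $h$ satisfies
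\[
 \E\cosh\langle h,Z\rangle\le\cosh\langle h,a\rangle\,e^{K^2\|B^\T h\|^2/2}
 \le e^{K^2h^\T Qh/2}.
\]
Average over $h\sim N(0,sI)$ with $s=3/(4K^2b)$. This gives
$\E e^{s\|Z\|^2/2}\le\prod_i\big(1-\tfrac34q_i/b\big)^{-1/2}$. The product is at
most $\prod_i2^{q_i/b}$, because $1-\frac34x\ge4^{-x}$ on $[0,1]$ by convexity.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\E\|Z\|^2\ge1/\kappa$, then $\E e^{-\|Z\|^2}\le e^{-1/(2\kappa)}$.
\end{lemma}

\begin{proof}
Let $\zeta=\|Z\|^2/\E\|Z\|^2$. Apply in turn Jensen's inequality for the
probability measure $\zeta\,d\Prob$, the bound $y\le e^{y/2}$, and
Lemma~\ref{lem:upper} with $b=\E\|Z\|^2$:
\[
 e^{\E\zeta^2/(4K^2)}\le\E\big[\zeta e^{\zeta/(4K^2)}\big]
 \le4K^2\,\E e^{3\zeta/(8K^2)}\le8K^2 .
\]
Thus $\E\zeta^2\le4K^2\log(8K^2)\le\kappa$. As $\|Z\|^2\ge\zeta/\kappa$ and
$e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain
$\E e^{-\|Z\|^2}\le1-1/\kappa+1/(2\kappa)\le e^{-1/(2\kappa)}$.
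\end{proof}

The offset $a$ can only increase $\E\|Z\|^2$. For this reason it never has to be
separated from the noise, and no decoupling inequality is needed.

\subsection{Notes}

The Gaussian linearization in Lemma~\ref{lem:upper} is standard; see
\citet{hsu} and Appendix~A of the tutorial. That $\E\zeta^2$ has order
$K^2\log K$, rather than $K^4$, is due to \citet[Lemma~2.1]{jeong}. The last step
of Lemma~\ref{lem:lower} is the usual lower-tail argument for nonnegative
variables. It is used by \citet{oliveira}, who also observes that fourth-moment
conditions survive translations.

\section{The Lower Spectrum via a Gaussian Integral}\label{sec:lower}

Split $[T]$ into consecutive intervals $I_1,\dots,I_n$, and let $V_1,\dots,V_n$
be independent, isotropic, $K^2$-sub-Gaussian vectors. A process in $\R^d$ is
\emph{causal} if $X_{1:T}=\bfL V_{1:n}$ for a deterministic block lower
triangular matrix $\bfL$, so that for $t\in I_j$ the vector $X_t$ depends only on
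$V_1,\dots,V_j$. Keeping only the diagonal blocks of $\bfL$ defines a process
$\tilde X_{1:T}$; for $t\in I_j$, the vector $\tilde X_t$ is the contribution of
$V_j$ to $X_t$. Let $S$ be as in \eqref{eq:ols} and let
$\tilde S=\sum_t\tilde X_t\tilde X_t^\T$. By independence,
$\E S\succeq\E\tilde S$.

\begin{theorem}\label{thm:lower}
Suppose that all intervals have length $k=T/n$, that the diagonal blocks of
$\bfL$ are equal, and that $\E\tilde S\succ0$. Put
\[
 \Csys\triangleq1+4\sqrt2\left(\frac{T\|\bfL\bfL^\T\|}{18k\,\lmin(\E S)}+9\right)
 \frac{\lmax(\E S)}{\lmin(\E\tilde S)} .
\]
Then
\begin{equation}\label{eq:lower}
 \Prob\big(S\not\succeq\tfrac18\E\tilde S\big)
 \le\Csys^{\,d}\exp\Big(-\frac{T}{576\,\omega^2K^2k}\Big).
\end{equation}
The same probability is also at most
$(K^2\Csys)^{d/2}\exp\big(-T/(288\,\omega K^2k)\big)$.
\end{theorem}

The tutorial also assumes that the coordinates of each $V_j$ are independent,
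which we do not need. Theorem~\ref{thm:lower} is a special case of the next
statement, as we check in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $X_{1:T}$ be causal, and let $\Lambda\succ0$ satisfy
$\sum_{t\in I_j}\E\tilde X_t\tilde X_t^\T\succeq8\Lambda/n$ for every $j\in[n]$.
Let $Z$ be the stack of the vectors $\Lambda^{-1/2}X_t$, and put
$b=\|\E ZZ^\T\|\vee(\E\|Z\|^2/d)$. Then
\[
 \Prob(S\not\succeq\Lambda)\le(6K^2b)^{d/2}\,e^{-n/(8\kappa)} .
\]
\end{proposition}

\subsection{From One Direction to the Smallest Eigenvalue}

Let $g$ be a standard complex Gaussian vector, with density
$\pi^{-d}e^{-\|g\|^2}$ on $\mathbb{C}^d$. The average of $e^{-g^*Sg}$ over $g$
equals $1/\det(I+S)$. If we remove a ball around the origin, the average also
detects the smallest eigenvalue.

\begin{lemma}\label{lem:integral}
For every deterministic $d\times d$ matrix $S\succeq0$ and every $r\ge0$,
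\[
 \E_g\big[\one\{\|g\|^2\ge r\}\,e^{-g^*Sg}\big]
 \ge\frac{e^{-r(1+\lmin(S))}}{\det(I+S)} .
\]
\end{lemma}

\begin{proof}
Work in an orthonormal eigenbasis of $S$, with eigenvalues $s_1\le\dots\le s_d$.
The $|g_i|^2$ are independent standard exponential variables. Restricting to the
smaller event $\{|g_1|^2\ge r\}$ gives
\[
 \int_r^\infty e^{-(1+s_1)x}\,dx\ \prod_{i=2}^d\int_0^\infty e^{-(1+s_i)x}\,dx
 =\frac{e^{-r(1+s_1)}}{\prod_{i=1}^d(1+s_i)} . \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Replacing $X_t$ by $\Lambda^{-1/2}X_t$, we may assume that $\Lambda=I$. Put
$r=n/(8\kappa)$ and $D=\det(I+S)$.

\paragraph{Step 1: one direction.}
Fix $v\in\mathbb{C}^d$ with $\|v\|^2\ge r$. Let $Z_j$ list the real and imaginary
parts of $v^*X_t$ for $t\in I_j$, so that $v^*Sv=\sum_j\|Z_j\|^2$. Given
$V_1,\dots,V_{j-1}$, the vector $Z_j$ is affine in $V_j$, and the conditional
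mean of $\|Z_j\|^2$ is at least
$\sum_{t\in I_j}\E|v^*\tilde X_t|^2\ge8r/n=1/\kappa$. Applying
Lemma~\ref{lem:lower} conditionally for $j=n,\dots,1$ yields
\[
 \E e^{-v^*Sv}\le e^{-n/(2\kappa)}=e^{-4r}.
\]

\paragraph{Step 2: all directions.}
Take $v=g$, independent of the data. By Step 1, Fubini's theorem and
Lemma~\ref{lem:integral}, we have $\E[e^{-r(1+\lmin(S))}/D]\le e^{-4r}$.
Therefore $\E[\one\{\lmin(S)<1\}/D]\le e^{-2r}$, and by Cauchy--Schwarz
\[
 \Prob(\lmin(S)<1)\le e^{-r}\sqrt{\E D}.
\]

\paragraph{Step 3: the determinant.}
Let $\beta=3K^2b$. Since $b\ge\tr(\E S)/d\ge8$, we have $\beta\ge1$, and so
$1+s\le\beta e^{s/\beta}$ for $s\ge0$. Multiply over the eigenvalues of $S$, whose
sum is $\|Z\|^2$, and use Lemma~\ref{lem:upper}:
\[
 \E D\le\beta^d\,\E e^{\|Z\|^2/\beta}\le\beta^d\,2^{\E\|Z\|^2/b}\le(6K^2b)^d .
\]
This proves the proposition.\qed

\subsection{Notes}

\citet{simchowitz} first proved bounds of this type, by combining a martingale
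small-ball estimate with a covering argument. \citet{note} gave a simpler proof
for Gaussian noise, using an exact Laplace transform and two nets. The tutorial
extends that proof to sub-Gaussian noise through Hanson--Wright and decoupling.
The conditioning on successive blocks in Step 1 is taken from these two works.
Later proofs of persistence of excitation follow the tutorial \citep{sattarA},
use blocking and nets \citep{sattarB}, or assume exponential stability
\citep{yang}.

The closest antecedent of Step 2 is the PAC-Bayesian proof of \citet{oliveira},
who also integrates an exponential inequality against a Gaussian measure on
directions. He then uses the variational formula for relative entropy, Gaussian
smoothing, truncation and Bennett's inequality, and obtains a sharper bound for
independent samples. \citet{mourtada} smooths over spherical caps instead, and
\citet{tu} carry that method over to trajectories. The step that we have not
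found elsewhere is to bound the integral directly by Lemma~\ref{lem:integral} and
then remove the determinant by Cauchy--Schwarz.

\section{The Self-Normalized Term}\label{sec:selfnorm}

Let $(\calF_t)$ be a filtration. Suppose that $X_t$ is $\calF_{t-1}$-measurable,
and that $W_t\in\R^{\dy}$ is $\calF_t$-measurable, independent of $\calF_{t-1}$
and $K^2$-sub-Gaussian. Recall $N$ and $D$ from \eqref{eq:ND}.

\begin{proposition}\label{prop:selfnorm}
For every $\Lambda\succ0$, we have
$\E\big[D^{-1/2}e^{\|N\|^2/(8K^2)}\big]\le4^{\dy}$.
\end{proposition}

\begin{proof}
Fix $u\in\R^{\dy}$ with $\|u\|\le1$, and $v\in\R^d$. Conditioning on
$\calF_{T-1},\dots,\calF_0$ in turn gives
\[
 \E\exp\Big(\frac1K\sum_{t=1}^T(u^\T W_t)(X_t^\T v)-\frac12v^\T Sv\Big)\le1 .
\]
Average over $v\sim N(0,\Lambda^{-1})$ and complete the square to obtain
$\E\big[D^{-1/2}e^{\|N^\T u\|^2/(2K^2)}\big]\le1$. Now average over $u$ uniform in
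the unit ball. If $w$ is a leading left singular vector of $N$, then
$\|N^\T u\|\ge\|N\|\,|\langle w,u\rangle|\ge\|N\|/2$ on the ball with center
$3w/4$ and radius $1/4$. That ball has probability $4^{-\dy}$, and the claim
follows.
\end{proof}

\subsection{Notes}

The average over $v$ is the classical method of mixtures
\citep{robbins,pena,abbasi}. The average over $u$ is a continuous form of the
usual volumetric net bound. Related averages appear in \citet{catoni} and
\citet{bernstein}.

\section{Identification of ARX Systems}\label{sec:arx}

Fix orders $p,q\ge1$ and consider
\begin{equation}\label{eq:arx}
 Y_t=\sum_{i=1}^pA_i^\star Y_{t-i}+\sum_{j=1}^qB_j^\star U_{t-j}
 +\Sigma_W^{1/2}W_t,\qquad t\ge0,
\end{equation}
where $Y_t\in\R^{\dy}$ and $U_t\in\R^{\du}$ vanish for $t<0$.

\begin{assumption}\label{ass:noise}
The $W_t$ are iid, isotropic and $K^2$-sub-Gaussian, and $\Sigma_W\succ0$. The
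inputs $U_t$ are iid $N(0,\sigma_u^2I)$ with $\sigma_u>0$, and are independent of
the noise.
\end{assumption}

This is an instance of \eqref{eq:model}, with
$\theta^\star=[A^\star_1\cdots A^\star_p\ B^\star_1\cdots B^\star_q]$, with $X_t$
the stack of $Y_{t-1},\dots,Y_{t-p},U_{t-1},\dots,U_{t-q}$, and with
$d=p\dy+q\du$. Write $\Sigma_t=\E X_tX_t^\T$ and fix an integer $\tau\ge p\vee q$.
Define
\begin{gather*}
 \snr_\tau\triangleq\frac{\lmin(\Sigma_\tau)}{K^2\|\Sigma_W\|},\qquad
 \Csys(t,\tau)\triangleq\frac{2t}{3\tau}\,
 \frac{\|\Sigma_t\|^2}{\lmin(\Sigma_\tau)^2},\\
 T_0(t,\delta,\tau)\triangleq1152\,\omega K^2\tau
 \big(d\log\Csys(t,\tau)+\log(1/\delta)\big),\\
 \Tpe(\delta,\tau)\triangleq\min\{t\ge2\tau:\ t\ge T_0(t,\delta/3,\tau)\}.
\end{gather*}
The restriction $t\ge2\tau$ is implicit in the tutorial, whose proof uses blocks
of that length. Without it, $\log\Csys(t,\tau)$ can be negative.

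\begin{theorem}[ARX finite-sample bound]\label{thm:arx}
Under Assumption~\ref{ass:noise}, let $\delta\in(0,1)$ and
$T\ge\Tpe(\delta,\tau)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
 \|\widehat\theta-\theta^\star\|^2\le\frac{C}{\snr_\tau\,T}
 \Big(d\log\frac d\delta+\log\det(\Sigma_T\Sigma_\tau^{-1})\Big),
\end{equation}
where one may take $C=1536$.
\end{theorem}

\paragraph{Stability.}
The tutorial assumes in addition that the system is non-explosive. The proof does
not use this. Its role is to make $\Sigma_t$ grow at most polynomially, so that
$\Tpe$ is finite and the log-determinant is $O(\log T)$.

\paragraph{Proof outline.}
Take $\Lambda=T\Sigma_\tau/16$ in \eqref{eq:error}. Theorem~\ref{thm:pe} below
gives $S\succeq\Lambda$, Proposition~\ref{prop:selfnorm} bounds $\|N\|$ in terms of
$D$, and Markov's inequality bounds $D$. Appendix~\ref{app:arx} has the details.

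\subsection{Persistence of Excitation}

Applying Proposition~\ref{prop:lower} to blocks of length $3\tau$ gives the
following.

\begin{theorem}\label{thm:pe}
Under Assumption~\ref{ass:noise}, $\Sigma_\tau\succ0$. Let $\delta\in(0,1)$, and
suppose that $t\ge T_0(t,\delta,\tau)$ for some integer $t\in[2\tau,T]$. Then
$\Prob(S\succeq T\Sigma_\tau/16)\ge1-\delta$.
\end{theorem}

\begin{remark}
The tutorial treats the case $t=T$. Allowing $t<T$ takes a few more lines, and it
is what the hypothesis $T\ge\Tpe$ of Theorem~\ref{thm:arx} requires.
\end{remark}

\subsection{Notes}

Using the excitation level as the regularizer $\Lambda$ is an idea of
\citet{sarkar}. The assembly of Theorem~\ref{thm:arx} from three events follows
the tutorial. \citet{infotheory} gives a short information-theoretic analysis
that avoids the lower tail altogether. It treats Gaussian noise and bounds the
expected error by a mutual information, so it does not yield
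Theorem~\ref{thm:arx}.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Since $\E S\succeq\E\tilde S$, we have $\Csys\ge1+36\sqrt2>50$. Both claimed
bounds therefore exceed one if $n<288$, so let $n\ge288$. Apply
Proposition~\ref{prop:lower} with $\Lambda=\frac18\E\tilde S$, which is admissible
because the diagonal blocks are equal. As $4\sqrt2\,n/18\ge48$ and
$36\sqrt2\ge48$,
\[
 6b\le48\,\frac{\|\bfL\bfL^\T\|\vee\lmax(\E S)}{\lmin(\E\tilde S)}\le\Csys .
\]
This proves the second claim, since $8\kappa=288\,\omega K^2$. Next,
$K^2\le e^{9\omega}\le\Csys^{3\omega}$, and so
\[
 (K^2\Csys)^{d/2}\,e^{-n/(288\,\omega K^2)}
 \le\Big(\Csys^{\,d}\,e^{-n/(576\,\omega^2K^2)}\Big)^{2\omega}.
\]
If the quantity in parentheses on the right exceeds one, \eqref{eq:lower} is
trivial. Otherwise the exponent $2\omega\ge1$ may be dropped.\qed

\section{Proofs for ARX Identification}\label{app:arx}

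The vectors $\xi_s=(W_s,U_s/\sigma_u)$ are independent, isotropic and
$K^2$-sub-Gaussian. By \eqref{eq:arx}, there are fixed matrices $\calA,\calB$ with
$X_{s+1}=\calA X_s+\calB\xi_s$ and $X_0=0$. Hence
\begin{equation}\label{eq:gramian}
 \Sigma_{s+i}=\Sigma_s+\calA^s\Sigma_i(\calA^s)^\T\qquad(s,i\ge0).
\end{equation}
In particular, $\Sigma_s$ is nondecreasing in $s$.

\subsection{Proof of Theorem~\ref{thm:pe}}

We can prescribe $Y_0,\dots,Y_{\tau-1}$ and $U_0,\dots,U_{\tau-1}$ arbitrarily and
solve \eqref{eq:arx} for the noise. The linear map
$\xi_{0:\tau-1}\mapsto X_\tau$ is therefore onto, and $\Sigma_\tau\succ0$.

Put $x=T/t\ge1$ and $\rho=\|\Sigma_t\|/\lmin(\Sigma_\tau)\ge1$, so that
$\Csys(t,\tau)=\frac{2t}{3\tau}\rho^2\ge\frac43$. The hypothesis then gives
\begin{equation}\label{eq:tlarge}
 T/\tau\ge t/\tau\ge1152\,K^2d\log\tfrac43\ge331\,K^2d .
\end{equation}

\paragraph{Blocks.}
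Split $[T]$ into $n=\lfloor T/(3\tau)\rfloor$ intervals of length $3\tau$, adding
any remainder to the last one. By \eqref{eq:tlarge}, $n\ge T/(4\tau)$. The process
is causal with $V_j=(\xi_{s-1})_{s\in I_j}$, and at the $i$th time of each
interval $\tilde X$ has covariance $\Sigma_i$. For $\Lambda=T\Sigma_\tau/16$,
\[
 \sum_{s\in I_j}\E\tilde X_s\tilde X_s^\T\succeq\sum_{i=1}^{3\tau}\Sigma_i
 \succeq2\tau\Sigma_\tau\succeq\frac{8\Lambda}{n},
\]
so Proposition~\ref{prop:lower} applies.

\paragraph{Growth.}
Since $\Sigma_t\preceq\rho\Sigma_\tau$, \eqref{eq:gramian} gives
$\Sigma_{s+t}\preceq\rho\Sigma_{s+\tau}$ for all $s\ge0$. From time $\tau$ onward,
each advance by $t-\tau\ge t/2$ thus multiplies the covariance by at most $\rho$.
After $\lceil2x\rceil\le3x$ advances we have passed $T$, so
$\Sigma_T\preceq\rho^{3x}\Sigma_\tau$. Hence
$b\le\tr(\Lambda^{-1}\E S)\le16d\rho^{3x}$, and by \eqref{eq:tlarge}
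\[
 6K^2b\le96K^2d\,\rho^{3x}\le\frac{2t}{3\tau}\,\rho^{3x}\le\Csys(t,\tau)^{2x}.
\]

\paragraph{Conclusion.}
The hypothesis also gives
\[
 \frac{n}{8\kappa}\ge\frac{xt}{1152\,\omega K^2\tau}
 \ge x\big(d\log\Csys(t,\tau)+\log(1/\delta)\big).
\]
Proposition~\ref{prop:lower} now yields
$\Prob(S\not\succeq\Lambda)\le\delta^x\le\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:arx}}

Let $\Lambda=T\Sigma_\tau/16$ and $G=\frac{17}{16}T\Sigma_T$, so that
$\E(\Lambda+S)\preceq G$. Each of the following events has probability at least
$1-\delta/3$:
\[
 S\succeq\Lambda,\qquad
 \|N\|^2\le4K^2\Big(\log D+2\dy\log4+2\log\frac3\delta\Big),\qquad
 \tr\big(G^{-1}(\Lambda+S)\big)\le\frac{3d}{\delta}.
\]
The first is Theorem~\ref{thm:pe} with $t=\Tpe(\delta,\tau)$. The second follows
from Proposition~\ref{prop:selfnorm}, with $\calF_s=\sigma(\xi_0,\dots,\xi_s)$, and
Markov's inequality. The third is Markov's inequality.

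On the third event, the inequality of arithmetic and geometric means gives
\[
 D=\det\big(G^{-1}(\Lambda+S)\big)\det(G\Lambda^{-1})
 \le(51/\delta)^d\det(\Sigma_T\Sigma_\tau^{-1}).
\]
On all three events, \eqref{eq:error} and the bounds $\dy\le d$ and $2\le d$ give
\[
 \|\widehat\theta-\theta^\star\|^2\le\frac{128}{\snr_\tau\,T}
 \Big(d\log\frac{2448}{\delta^2}+\log\det(\Sigma_T\Sigma_\tau^{-1})\Big).
\]
Finally, $2448/\delta^2\le(d/\delta)^{12}$ and the log-determinant is
nonnegative. This proves \eqref{eq:main} with $C=12\cdot128$.\qed

\section{Necessity of a Logarithmic Factor}\label{app:counter}

This appendix is not needed for the proofs above. It shows that the tutorial's
statements, which have $\omega=1$, fail for large $K$. The discrepancy arises in
the proof of its Lemma~3.2, where optimizing the Chernoff bound gives the exponent
$T/(576K^4k)$ rather than $T/(576K^2k)$. Since $\omega\le K$, our
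\eqref{eq:lower} implies the version of the theorem with $K^4$.

We use scaled Bernoulli noise, as do \citet{jeong}. Fix $h\ge1$ and put
$K^2=e^h/h$, so that $h\ge2\log K$. Let the $W_t$ be iid, equal to $\pm e^{h/2}$
with probability $e^{-h}/2$ each and to zero otherwise. They have unit variance.
Since $h^je^{-h}\le j!$ and $2^j(j!)^2\le(2j)!$,
\[
 \E e^{sW_t}=1+\sum_{j\ge1}\frac{e^{-h}e^{hj}s^{2j}}{(2j)!}
 \le\sum_{j\ge0}\frac{(K^2s^2/2)^j}{j!}=e^{K^2s^2/2}.
\]
Any $m$ of these variables vanish simultaneously with probability
\begin{equation}\label{eq:zeros}
 (1-e^{-h})^m\ge\exp(-2me^{-h})=\exp\big(-2m/(hK^2)\big).
\end{equation}

\paragraph{The lower tail.}
Take $d=k=1$ and $X_t=W_t$. Then $\Csys$ is an absolute constant, and
$\Prob(S=0)$ is given by \eqref{eq:zeros} with $m=T$. If $h>1152$, then
\eqref{eq:lower} with $\omega$ replaced by $1$ fails for large $T$.

\paragraph{The ARX bound.}
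Suppose that $\omega$ is replaced by a number $w<h/5760$ in the definition of
$T_0$, and that $C<h/40$. Take the scalar system with $p=q=\tau=1$,
$A_1^\star=\frac12$, $B_1^\star=0$ and $\Sigma_W=\sigma_u=1$. Then
$I=\Sigma_1\preceq\Sigma_T\preceq\frac43I$ and $\snr_1=K^{-2}$. Choose
$\delta=\exp(-5T/(hK^2))$ and let $T\to\infty$.

We have $T_0(T,\delta/3,1)/T\to5760w/h<1$, so the burn-in condition eventually
holds. The right side of \eqref{eq:main} tends to $10C/h<\frac14$. By
\eqref{eq:zeros}, however, $W_0=\dots=W_T=0$ with probability greater than
$\delta$. On that event all outputs vanish, so $\widehat\theta=0$ and the squared
error is $\frac14$. The matrix $S$ is also singular there.

Thus Theorems~\ref{thm:arx} and~\ref{thm:pe} both fail with $w$ in place of
$\omega$. Whatever the universal constant $C$, the factor $\omega$ cannot be
replaced by one of order $o(\log K)$.

\end{document}
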